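# ON ENERGY DECAY FOR CUBIC SMOOTHING SPLINES UNDER A LOCAL SPREAD CONDITION: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We give a short proof of the theorem of Anderssen, de Hoog and Wahlbin that the energy in the Green's function of a cubic smoothing spline decays geometrically along a partition, provided that the design points in each interval are sufficiently spread out relative to the smoothing parameter. The tail energy is the derivative of an explicit quadratic expression, which we evaluate at two points. No cut-off function is used. The two original hypotheses are replaced by a single weaker one, and the rate is explicit.*

**Résumé.** — *Nous donnons une preuve courte du théorème d'Anderssen, de Hoog et Wahlbin : l'énergie de la fonction de Green d'une spline cubique de lissage décroît géométriquement le long d'une partition, pourvu que les points de chaque intervalle soient assez dispersés par rapport au paramètre de lissage. La preuve n'utilise aucune fonction de troncature. Une seule hypothèse, plus faible, remplace les deux hypothèses initiales, et le taux est explicite.*

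## 1. INTRODUCTION

Let $0=x_0<x_1<\dots<x_{n-1}=1$ be design points carrying data $d_0,\dots,d_{n-1}$, and let $\lambda>0$. The cubic smoothing spline $s$ is the function in the Sobolev space $H^2=H^2[0,1]$ which minimizes

$$\frac1n\sum_{i=0}^{n-1}(s(x_i)-d_i)^2+\lambda\int_0^1 s''(x)^2\,dx, \tag{1.1}$$

see Schoenberg [10] and Reinsch [9]. A *design family* prescribes the points $x_i$ and the parameter $\lambda$ for each $n\ge2$. It is pointwise stable if

$$\max_{0\le y\le1}|s(y)|\le C\max_i|d_i| \tag{1.2}$$

with one constant $C$ for all $n$ and all data.

Anderssen, de Hoog and Wahlbin [1] proved (1.2) for several kinds of irregular design. Their main result, [1, Theorem 2.1], concerns partitions of $[0,1]$ satisfying two local conditions, (A.1) and (A.2) below. It says that the energy of the Green's function decays geometrically along such a partition. Our purpose is to prove this theorem more simply and without loss of generality.

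Other descriptions of the smoothing spline kernel ask more of the design. Silverman [11] works with a limiting density, and the exponential bound of Nychka [8] requires the empirical distribution to be close to one with a positive density. We know of no earlier proof under (A.1) and (A.2) alone except that in [1]. That proof multiplies the Green's function by a cut-off function with four controlled derivatives and integrates by parts three times. It then establishes an $L^2$ inequality of Poincaré type in two stages, each with an absorption argument. Cut-off functions and Sobolev space inequalities also underlie the related decay estimates for interpolation, cf. Matveev [7], Hangelbroek, Narcowich and Ward [4], and Ehring, Vogel and Haasdonk [2].

We use two identities instead. First, to the right of the center of the Green's function $g$, the energy in $[t,1]$ is the derivative at $t$ of $\lambda(gg''-g'^2)$. Evaluating this expression at two points takes the place of the cut-off computation. Second, a mean square is the squared mean plus the variance. This bounds a value and a slope of $g$ at once, and takes the place of the two-stage $L^2$ argument. We also use that $g$ is piecewise cubic, which we read off from its definition.

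Several ingredients have precedents. The monotonicity of $gg'''-g'g''$ is classical in the oscillation theory of fourth order equations, cf. Leighton and Nehari [6]. Expressing a tail energy through quantities on a cross-section is a standard device in work on Saint-Venant's principle, cf. Knowles [5] and Flavin [3]. From [1] we keep the plan of contracting the tail energy one interval at a time, and the idea of bounding the least slope on an interval through the spread of the design points. No result of these papers is assumed in the proof. The argument is one-dimensional, and we do not consider penalties on derivatives other than the second.

Our notation agrees with that of [1], and dependence on $n$ is not displayed. For a closed interval $I\subseteq[0,1]$ put

$$\langle v,w\rangle_I=\frac1n\sum_{x_i\in I}v(x_i)w(x_i),\qquad (v,w)_I=\int_I vw\,dx,$$

and $|v|_I^2=\langle v,v\rangle_I$, $\|v\|_I^2=(v,v)_I$. The subscript is omitted for $I=[0,1]$. The fraction of design points lying in $I$ is $f(I)=\langle1,1\rangle_I$.

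Section 2 contains the whole proof of the decay theorem. In Section 3 its one lemma is reused to bound the total energy, and Section 4 draws the consequences for stability and convergence.

## 2. DECAY OF THE ENERGY IN THE GREEN'S FUNCTION

We derive the estimate first, and record it as Theorem 2.1 afterwards.

Fix $y\in[0,1]$. Since there are at least two design points, $\langle v,w\rangle+\lambda(v'',w'')$ is an inner product on $H^2$ equivalent to the usual one. The Green's function centered at $y$ is the element $g\in H^2$ representing evaluation at $y$:

$$\langle g,v\rangle+\lambda(g'',v'')=v(y)\qquad\text{for all } v\in H^2. \tag{2.1}$$

The minimizer of (1.1) satisfies $\langle s,v\rangle+\lambda(s'',v'')=\langle d,v\rangle$, and the choice $v=g$ gives

$$s(y)=\langle d,g\rangle. \tag{2.2}$$

Decay of $g$ therefore limits the influence of distant data. We measure it by the energy in an interval, the total energy and the tail energy,

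$$E(I)^2=|g|_I^2+\lambda\|g''\|_I^2,\qquad \mathscr E(y)=E([0,1]),\qquad T(t)=E([t,1])^2. \tag{2.3}$$

The function $T$ is nonincreasing.

We begin with a formula for $T$. Continue $g$ beyond $x=1$ by its tangent line. Taking $v\in C_0^\infty(y,\infty)$ in (2.1) shows that

$$\lambda g^{iv}=-\frac1n\sum_{x_i>y}g(x_i)\,\delta_{x_i}\qquad\text{on }(y,\infty). \tag{2.4}$$

Thus $g$ is a $C^2$ piecewise cubic on $[y,\infty)$, and $\lambda g'''$ jumps by $-g(x_i)/n$ at each $x_i>y$. Consider the continuous function

$$\Phi=\lambda(gg''-g'^2),\qquad\text{for which}\qquad \Phi'=\lambda(gg'''-g'g'').$$

Between design points $\Phi''=-\lambda g''^2$. At $x_i$ the function $\Phi'$ jumps by $-g(x_i)^2/n$, and beyond $1$ it vanishes. Adding up these changes, we find

$$T(t)=\Phi'(t)\qquad\text{for } y<t<1,\ t\text{ not a design point}. \tag{2.5}$$

Now let $I=[a,b]\subseteq[y,1]$ have length $L>0$. For $u\in H^2(I)$, let $M(u)$ be the least number bounding both $|u|$ and $L|u'|$ on $I$. Write $M=M(g)$ and $V=\int_I|g''|$. Let $\alpha$ and $\beta$ minimize $|g''|$ on the first and the last third of $I$, respectively. Then

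$$|g''(\alpha)|+|g''(\beta)|\le \frac{3V}{L},\qquad |g'(\beta)^2-g'(\alpha)^2|\le \frac{2M}{L}\,V.$$

Since $\beta-\alpha\ge L/3$ and $T\ge T(b)$ on $I$, (2.5) yields

$$\frac L3\,T(b)\le\Phi(\beta)-\Phi(\alpha)\le\frac{5\lambda MV}{L}. \tag{2.6}$$

So far nothing has been assumed about the design. A hypothesis is needed only to bound $M$.

**LEMMA 2.1:** *Let $I\subseteq[0,1]$ be a closed interval of length $L>0$, and suppose that, for some $\kappa>0$,*

$$\lambda\le\kappa L\,|x-\xi|_I^2\qquad\text{for all }\xi\in I. \tag{A}$$

*Then, with $\gamma=(1+2\kappa)^{1/2}$, every $u\in H^2(I)$ satisfies*

$$M(u)\le\gamma\,(L^3/\lambda)^{1/2}\,\bigl(|u|_I^2+\lambda\|u''\|_I^2\bigr)^{1/2}. \tag{2.7}$$

We finish the decay estimate before proving the lemma. Suppose that $I=[a,b]\subseteq[y,1]$ satisfies (A), and put $\Delta=T(a)-T(b)$. By (2.3), $E(I)^2\le T(a)$ and $\lambda\|g''\|_I^2\le\Delta$. The lemma and the Cauchy-Schwarz inequality therefore give

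$$M\le\gamma\,(L^3T(a)/\lambda)^{1/2},\qquad V\le(L\Delta/\lambda)^{1/2},$$

and (2.6) becomes $T(b)\le15\gamma\,(T(a)\Delta)^{1/2}$. As $\Delta\le T(a)$ and $\gamma\ge1$,

$$T(a)=\Delta+T(b)\le16\gamma\,(T(a)\Delta)^{1/2}.$$

Hence $\Delta\ge T(a)/(16\gamma)^2$, that is,

$$T(b)\le p^2\,T(a),\qquad p^2=1-\frac1{256(1+2\kappa)}. \tag{2.8}$$

Let $0=y_0<y_1<\dots<y_{J+1}=1$ be a partition, and write

$$I_j=[y_j,y_{j+1}],\qquad L_j=y_{j+1}-y_j,\qquad f_j=f(I_j),\qquad E_j=E(I_j). \tag{2.9}$$

Suppose that each $I_j$ satisfies (A) with the same $\kappa$, and that $y\in I_{j_0}$. For $j>j_0$ we apply (2.8) to the intervals strictly between $I_{j_0}$ and $I_j$, and obtain

$$E_j^2\le T(y_j)\le p^{2(j-j_0-1)}\,T(y_{j_0+1})\le p^{2(j-j_0-1)}\,\mathscr E(y)^2. \tag{2.10}$$

The reflection $x\mapsto1-x$ gives the corresponding bound for $j<j_0$. For $j=j_0$ we have simply $E_j\le\mathscr E(y)\le p^{-1}\mathscr E(y)$.

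*Proof of Lemma 2.1:* By (A), $I$ contains design points. Choose $\xi\in I$, by the intermediate value theorem, so that $u(\xi)$ is the average of $u$ over these points. Then $u-u(\xi)$ is orthogonal to the constants with respect to $\langle\cdot,\cdot\rangle_I$. With $m=\min_I|u'|$, the mean value theorem gives $|u(x)-u(\xi)|\ge m|x-\xi|$ on $I$. Using also $|x-\xi|_I^2\le L^2f(I)$, and then (A), we get

$$|u|_I^2=f(I)\,u(\xi)^2+|u-u(\xi)|_I^2\ \ge\ \Bigl(\frac{u(\xi)^2}{L^2}+m^2\Bigr)|x-\xi|_I^2\ \ge\ \frac{\lambda}{2\kappa L^3}\bigl(|u(\xi)|+Lm\bigr)^2.$$

Since $\max_I|u'|\le m+L^{1/2}\|u''\|_I$, it follows that

$$M(u)\le|u(\xi)|+L\max_I|u'|\le(L^3/\lambda)^{1/2}\bigl(\sqrt{2\kappa}\,|u|_I+\sqrt\lambda\,\|u''\|_I\bigr).$$

The Cauchy-Schwarz inequality now gives (2.7). □

We have proved the following result. Its last assertion is [1, Theorem 2.1], with an explicit value of $p$.

**THEOREM 2.1:** *Let a design family be given. Suppose that for each $n$ there is a partition (2.9) whose intervals all satisfy* (A), *with $\kappa$ independent of $n$ and $j$. Then, for all $j_0$, all $y\in I_{j_0}$ and all $j$,*

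$$E_j\le p^{|j-j_0|-1}\,\mathscr E(y),\qquad p=\Bigl(1-\frac1{256(1+2\kappa)}\Bigr)^{1/2}<1. \tag{2.11}$$

*In particular, (2.11) holds with $\kappa=C_1/c_0$ if there are positive constants $c_0$ and $C_1$, independent of $n$ and $j$, such that*

$$c_0L_j^2f_j\le|x-\xi|_{I_j}^2\qquad\text{for all }\xi\in I_j, \tag{A.1}$$

$$\lambda\le C_1L_j^3f_j. \tag{A.2}$$

For the last assertion, observe that (A.2) and (A.1) give $\lambda\le C_1L_j^3f_j\le(C_1/c_0)L_j|x-\xi|_{I_j}^2$, which is (A). □

*Remark 2.1:* Condition (A) permits clustering which (A.1) excludes. If both ends of $I$ are design points, then $|x-\xi|_I^2\ge L^2/(2n)$. So (A) holds with $\kappa=2n\lambda/L^3$, wherever the other points lie. If more and more of them accumulate at one place in $I$, the best constant $c_0$ in (A.1) tends to zero. □

*Remark 2.2:* Partition points may be design points. Such a point contributes to two of the $E_j^2$, so a tail energy need not equal the sum of the corresponding $E_j^2$. We have used only $E(I)^2\le T(a)$ and $\lambda\|g''\|_I^2\le T(a)-T(b)$. Both remain true in this case, and no extra factor enters (2.11). □

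*Remark 2.3:* The proof also covers the continuous analogue in [1, Remark 2.5]. There $\langle v,w\rangle_I=\int_I\omega vw\,dx$, with $\omega\ge0$ and $\int_0^1\omega=1$. Extend $\omega$ by zero. Then (2.4) reads $\lambda g^{iv}=-\omega g$, so $\Phi'$ is absolutely continuous and $\Phi''=-\omega g^2-\lambda g''^2$. This gives (2.5). The rest is unchanged, the average in Lemma 2.1 being taken with weight $\omega$. □

## 3. A BOUND FOR THE TOTAL ENERGY

Applications of (2.11) need an estimate of $\mathscr E(y)$. Because Lemma 2.1 is a pointwise bound, it supplies one directly. Let $I$ be an interval of length $L$ which contains $y$ and satisfies (A). Taking $v=g$ in (2.1) and $u=g$ in (2.7), we have

$$\mathscr E(y)^2=g(y)\le\gamma\,(L^3/\lambda)^{1/2}\,\mathscr E(y),$$

and so

$$\mathscr E(y)^2\le(1+2\kappa)\,L^3/\lambda. \tag{3.1}$$

If we know only that $f(I)>0$ and that $I$ satisfies (A.1), then (A) holds with $\kappa=\lambda/(c_0L^3f(I))$. In that case (3.1) reads

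$$\mathscr E(y)^2\le\frac{L^3}{\lambda}+\frac{2}{c_0f(I)},$$

which is [1, (3.2)] with explicit constants.

## 4. CONSEQUENCES FOR POINTWISE STABILITY AND CONVERGENCE

The passage from energy decay to pointwise bounds follows [1, Sections 4 and 5]. Throughout this section the partitions satisfy (A) with a fixed $\kappa$, and $y\in I_{j_0}$.

### 4.1. Stability

Let $|d|_{\infty,j}=\max_{x_i\in I_j}|d_i|$. From (2.2), the Cauchy-Schwarz inequality on each interval, (2.11) and (3.1),

$$|s(y)|\le\sum_{j=0}^J f_j^{1/2}E_j\,|d|_{\infty,j}\le\gamma\sum_{j=0}^J\Bigl(\frac{L_{j_0}^3f_j}{\lambda}\Bigr)^{1/2}p^{|j-j_0|-1}\,|d|_{\infty,j}. \tag{4.1}$$

Suppose in addition that, with $K>0$ and $r\ge0$ independent of $n$,

$$L_k^3f_j\le K^2\lambda\,(1+|j-k|)^{2r}\qquad\text{for all } j,k. \tag{4.2}$$

Then (1.2) holds with $C=2\gamma K\sum_{i\ge0}(1+i)^rp^{i-1}$.

For the $\lambda^{1/4}$ almost-regular meshes of [1, Section 4.1], both $L_j$ and $f_j$ are comparable to $\lambda^{1/4}$, and (4.2) holds with $r=0$. It holds with $r=|\theta|/2$ whenever $L_j^3f_j$ is comparable to $\lambda$ and $f_j/f_k$ is comparable to $((j+1)/(k+1))^\theta$ for a fixed $\theta$. This is the case for the refined and thinned meshes of [1, Section 4.2], under the lower bounds on $\lambda$ imposed there.

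### 4.2. Convergence

Let $d_i=D(x_i)$ with $D\in C^2[0,1]$. By (2.1) and (2.2), $s(y)-D(y)=-\lambda(g'',D'')$. Moreover $\lambda\int_{I_j}|g''|\le(\lambda L_j)^{1/2}E_j$. Hence (2.11) and (3.1) give

$$|s(y)-D(y)|\le\gamma\max|D''|\sum_{j=0}^J(L_{j_0}^3L_j)^{1/2}p^{|j-j_0|-1}\le\frac{2\gamma}{p(1-p)}\,\bigl(\max_jL_j\bigr)^2\max|D''|. \tag{4.3}$$

Condition (4.2) is not needed here. When all $L_j$ are comparable to $\lambda^{1/4}$, (4.3) gives the rate $\lambda^{1/2}$ of [1, (5.4)].
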